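# Superpolynomial Accuracy from a Fixed Order of Item Pairs in Constant-Stepsize Pairwise Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise stochastic approximation fits factor models for categorical data by following the gradients of randomly drawn item pairs and averaging the iterates. With $n$ respondents and $T$ iterations, independent draws add an optimisation variance of order $1/(nT)$. We ask how far this can be reduced by changing the subsampling scheme, for a fixed number of items, a constant stepsize and one pair per iteration. We construct a deterministic order of the pairs which, with a suitable stepsize and the ordinary equally weighted average, replaces the factor $1/T$ by $\exp\{-c(\log T)^2/\log\log T\}$. The order uses neither the data nor the model, and it works locally in every regular, correctly specified pairwise model. The rate is optimal among model-free schemes, up to the constant in the exponent. The lower bound uses well-conditioned categorical models, not restricted to factor models, whose dimension grows polylogarithmically in $T$. On such models, every data-independent scheme that proceeds in complete passes, including random reshuffling, is limited to a polynomial rate.

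**Keywords:** Item factor analysis, composite likelihood, iterate averaging, incremental gradient, lower bound

## 1 Introduction

Factor models for questionnaire data describe many ordinal responses through a few latent traits. Their full likelihood involves high-dimensional integrals, so they are often fitted by maximising a sum of bivariate log-likelihoods (Katsikatsou, Moustaki, Yang-Wallentin, and Jöreskog, 2012; Varin, Reid, and Firth, 2011). The number of terms in this sum is quadratic in the number of items.

Alfonzetti, Bellio, Chen, and Moustaki (2025) reduce the cost by drawing a few pairs at each iteration and applying Ruppert–Polyak averaging (Polyak and Juditsky, 1992). Each bivariate table summarises the whole sample, so every component of the gradient is already small at the true parameter. Their optimisation variance is therefore of order $1/(nT)$, against $1/T$ when respondents are subsampled too (Alfonzetti et al., 2023). The factor $1/T$ is the Monte Carlo rate, and one may hope to improve it by choosing the pairs more carefully.

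The usual alternative to independent draws is to visit each component once per pass. Averaged random reshuffling has an error proportional to the stepsize (Gürbüzbalaban, Ozdaglar, and Parrilo, 2021). The closest work to ours is Rajput, Lee, and Papailiopoulos (2022). They show that permutations tailored to the objective can converge exponentially in one dimension, while their orders for multivariate quadratics have polynomial rates. They also prove polynomial lower bounds for arbitrary permutations, which Cha, Lee, and Yun (2023) sharpen and extend to weighted averages of end-of-pass iterates. Variance reduction gives geometric convergence, but it changes the update by adding stored or full gradients (Defazio, Bach, and Lacoste-Julien, 2014).

This paper shows that the unmodified update can converge faster than every power of $T$ once the structure of passes is abandoned. Write

$$L(T)=(\log T)^2/\log\log T .$$

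With a suitable constant stepsize, one fixed order gives optimisation variance $n^{-1}e^{-cL(T)}$ in all regular, correctly specified models. No constant-stepsize scheme that is chosen without knowledge of the model or the data improves the order of this exponent. To our knowledge, no superpolynomial rate was previously known for a problem-independent order, even on quadratic sums. The result relies on the feature identified by Alfonzetti et al. (2025): since all component gradients are small, the recursion is asymptotically linear.

Section 2 defines the models and schemes. Section 3 presents the new order, Section 4 gives the lower bounds, and Section 5 discusses their scope. All proofs are in the appendices.

## 2 Problem Setting

### 2.1 Pairwise Likelihood for Categorical Data

We observe $n$ independent response vectors on $p\ge3$ categorical items, and label the pairs of items by $e=1,\dots,P$, where $P=p(p-1)/2$. Let $\hat\pi_{ej}$ be the observed proportion in cell $j$ of table $e$. Its probability under the model is $\pi_{ej}(\theta)$, with $\theta\in\mathbb R^d$. The score and information of pair $e$ are

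$$g_e(\theta)=\sum_j\hat\pi_{ej}\nabla\log\pi_{ej}(\theta),\qquad H_e=\sum_j\frac{\nabla\pi_{ej}(\theta^*)\nabla\pi_{ej}(\theta^*)^\top}{\pi_{ej}(\theta^*)} .$$

A bar on a quantity indexed by pairs denotes its mean, as in $\bar H=P^{-1}\sum_eH_e$.

We call a model *regular* if three conditions hold. The true cell probabilities are $\pi_{ej}(\theta^*)$ for an interior point $\theta^*$. The functions $\pi_{ej}$ are positive and three times continuously differentiable near $\theta^*$. Finally, $\bar H$ is positive definite. This covers the correctly specified ordinal confirmatory factor model at any interior point with nonsingular pairwise information. We write $\hat\theta$ for the $\sqrt n$-consistent root of $\sum_eg_e(\theta)=0$, that is, the pairwise likelihood estimator.

### 2.2 Subsampling Schemes and Optimisation Variance

Given a stepsize $\eta$, a burn-in $B$ and a sequence of pairs $e_1,\dots,e_T$, the estimator is

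$$\theta_t=\theta_{t-1}+\eta\,g_{e_t}(\theta_{t-1}),\qquad \bar\theta=\frac1{T-B}\sum_{t=B+1}^T\theta_t. \tag{1}$$

This is the algorithm of Alfonzetti et al. (2025) with one pair per iteration, as in their largest application, and with normalising factors absorbed into $\eta$. We hold the stepsize constant, whereas theirs decreases slowly. Their projection step is inactive near $\theta^*$ and is omitted.

To isolate the effect of the scheme, start at $\theta_0=\theta^*$ and let $n\to\infty$ with $T$ fixed. The vectors $\sqrt n\,g_e(\theta^*)$ have a joint Gaussian limit $(\zeta_e)$, with $\operatorname{Var}\zeta_e=H_e$. By the delta method, $\sqrt n(\hat\theta-\theta^*)$ and $\sqrt n(\theta_t-\theta^*)$ converge jointly to $\bar H^{-1}\bar\zeta$ and

$$v_t=v_{t-1}+\eta(\zeta_{e_t}-H_{e_t}v_{t-1}),\qquad v_0=0. \tag{2}$$

For averaging weights $\omega_t$, we measure the optimisation variance by

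$$V=E\Big\|\sum_t\omega_tv_t-\bar H^{-1}\bar\zeta\Big\|^2. \tag{3}$$

Thus $V$ is the total variance of the limit law of $\sqrt n(\bar\theta-\hat\theta)$, and the rate $1/(nT)$ corresponds to $V$ of order $1/T$.

## 3 Inference Based on a Fixed Order of the Pairs

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For each $P$ and all large $T$, there are a stepsize $\eta$, a burn-in $B\in[T/2,2T/3]$ and a deterministic sequence $e_1,\dots,e_T$, depending only on $P$ and $T$, for which the estimator (1) satisfies both statements below.*

*(a) Let $0<\mu\le1$ and $T\ge T_0(P,\mu)$. In every regular model with $\bar H\succeq\mu I$ and all $H_e\preceq\mu^{-1}I$,*

$$V\le d\,e^{-cL(T)} .$$

*(b) Every regular model has a fixed neighbourhood of $\theta^*$ such that, for $\theta_0$ in that neighbourhood and any $T=T_n\ge(\log n)^3$,*

$$\bar\theta-\hat\theta=O_p\big(n^{-1/2}e^{-cL(T)}+n^{-1}T^{-c}\big).$$

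By part (b), the usual sandwich intervals for $\hat\theta$ are asymptotically valid for $\bar\theta$. Moreover, for a large enough constant $C$, running

$$T=\big\lceil\exp\{C\sqrt{\log n\,\log\log n}\}\big\rceil=n^{o(1)}$$

iterations gives $\bar\theta-\hat\theta=o_p(1/n)$. The two estimators then share their second-order stochastic expansion. An optimisation variance of order $1/(nT)$ reaches this accuracy only when $T/n\to\infty$.

A scalar calculation explains why the order must be unusual. Let $\chi$ be a function of the pair with mean zero and variance one, and let $y_t=\rho y_{t-1}+\sigma\chi(e_t)$ with $\rho^2+\sigma^2=1$. Take a periodic order that uses all pairs equally often. Squaring the recursion and averaging over a period of its steady state gives

$$2\rho\operatorname{ave}\{\chi(e_t)y_{t-1}\}=\sigma\{\operatorname{ave}(y_t^2)-1\}. \tag{4}$$

The left-hand side is a correlation between the current pair and the current iterate. Such correlations bias the average, since $H_{e_t}$ multiplies $v_{t-1}$ in (2). By (4), this one vanishes only if the iterates fluctuate exactly as much as under independent sampling. Complete passes suppress the fluctuations and so leave a bias. Our order keeps the fluctuations and cancels a whole hierarchy of these correlations.

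The construction in Appendices A and B draws on several earlier ideas. We expand the iterates in Laguerre filters, in the tradition of Wiener (1958). We match their averages by a convex combination of paths, as in cubature on Wiener space (Lyons and Victoir, 2004). Hypercontractivity controls the convex hull, as in Hayakawa, Oberhauser, and Lyons (2023).

The main difficulty is that (1) has equal weights, and simply rounding a convex combination leaves an error of polynomial size. We remove this error by inserting runs of complete passes inside the paths. The numbers of insertions of each length are chosen by sigma-delta quantisation (Daubechies and DeVore, 2003).

## 4 Limits of Model-Free Schemes

The lower bound applies to a larger class of procedures. A *scheme* consists of a constant $\eta\in(0,1]$, a sequence of pairs $e_1,\dots,e_T$, and nonnegative weights $\omega_0,\dots,\omega_T$ that sum to one. The pairs and weights may have any joint distribution that is independent of the data. A scheme *proceeds in passes* if its sequence is an initial segment of a concatenation of permutations of $1,\dots,P$.

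**Theorem 2.** *For each $p\ge3$ there is a constant $C$ such that the following holds for all large $T$. Let $\mathcal M_T$ be the class of regular models for $p$ categorical items with $d\le CL(T)$ and $\frac12I\preceq H_e\preceq\frac32I$ for every pair.*

*(a) Every scheme has $V\ge e^{-CL(T)}$ in some model of $\mathcal M_T$.*

*(b) Every scheme that proceeds in passes has $V\ge T^{-C}$ in some model of $\mathcal M_T$.*

Together, the two theorems give

$$\inf_{\text{schemes}}\ \sup_{\mathcal M_T}V=\exp\Big\{-\Theta\Big(\frac{(\log T)^2}{\log\log T}\Big)\Big\}. \tag{5}$$

Neither randomisation nor unequal weights improve the order of the exponent. Part (b) covers cyclic orders, random reshuffling and orders that reverse alternate passes, even when the iterates within a pass enter the average.

The proof, in Appendix C, rests on a closure property. The outer product of a linear recursion with itself obeys another linear recursion. A scheme that is accurate in all models must therefore reproduce the stationary covariance matrices of independent sampling. An average of $T$ outer products has rank at most $T$, which limits how well it can do so. Rank arguments of this type are classical for designs and cubature formulas (Stroud, 1971).

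## 5 Conclusions

The factor $1/T$ in pairwise stochastic approximation comes from drawing the pairs independently. At a constant stepsize, the same update and the same average can reach the rate (5), and no model-free scheme improves the order of its exponent.

These results are asymptotic, with $p$ fixed. The constants in the construction are poor, and we claim no numerical advantage at realistic values of $T$. Methods that modify the update, such as variance reduction, are outside the scope of Theorem 2.

Three questions remain open. First, the hard models in Theorem 2 are general categorical models with a growing number of categories, so an order tailored to one fixed factor model might be faster. Second, both theorems use a constant stepsize, and the optimal rate under a decreasing schedule is unknown. Finally, it would be useful to find short explicit orders that cancel the first few correlations of the type in (4).

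## Appendix A A model-free recursion

Both proofs use the following system. Fix integers $k,m\ge1$ and a number $\rho\in(0,1)$, and put $\sigma=\sqrt{1-\rho^2}$. The discrete Laguerre filters are given by the lower triangular matrix $A$ and the vector $b$, indexed by $0,\dots,m-1$, with

$$A_{ii}=\rho,\qquad A_{ij}=\sigma^2(-\rho)^{i-j-1}\ \ (i>j),\qquad b_i=\sigma(-\rho)^i .$$

Summing geometric series gives $AA^\top+bb^\top=I$. In particular, $\|A\|\le1$.

Choose functions $\chi_1,\dots,\chi_{P-1}$ on $\{1,\dots,P\}$ which, together with the constant $1$, are orthonormal under the uniform distribution. Let $\alpha$ range over strings of at most $k$ symbols $(i,a)$, with $0\le i<m$ and $1\le a<P$. There are $D\le(Pm)^k$ such strings. We call the length $|\alpha|$ the *level* of $\alpha$. Set $y_t^\varnothing=1$ and, for $|\alpha|<k$,

$$y_t^{(i,a)\alpha}=\sum_jA_{ij}\,y_{t-1}^{(j,a)\alpha}+b_i\,\chi_a(e_t)\,y_{t-1}^{\alpha}. \tag{6}$$

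In matrix form, $y_t=M_{e_t}y_{t-1}$ with $M_e=\mathcal A+\mathcal B_e$. Here $\mathcal A=\operatorname{diag}(1,A,\dots,A)$ preserves levels and $\mathcal B_e$ raises them. Also $\sum_e\mathcal B_e=0$ and $\|\mathcal B_e\|\le\sigma\sqrt{Pm}$. Orthonormality of the $\chi_a$ gives

$$P^{-1}\sum_eM_eM_e^\top=I. \tag{7}$$

For $z\in[0,1]$, put $\beta=(z-\rho)/(1-\rho z)$ and $\phi_i=\sigma^{-1}(1+\rho\beta)\beta^i$. Since $\sigma^2\beta/(1+\rho\beta)=z-\rho$, two more geometric sums give

$$\sum_i\phi_ib_i=1-(-\rho\beta)^m,\qquad \sum_i\phi_iA_{ij}=z\phi_j-\sigma(-\rho)^{m-1-j}\beta^m. \tag{8}$$

## Appendix B Construction of the order

For a large integer $N$, take

$$\eta=1/N,\quad \rho=1-\eta,\quad m=\lceil(\log N)^3\rceil,\quad k=\lfloor\log N/\log\log N\rfloor,\quad K=N^2 .$$

A quantity is *moderate* if it is at most $N^{O(1)}$, and *negligible* if it is at most $N^{O(1)-k/2}$. The exponents $O(1)$ are absolute, and $N$ is large in terms of $P$ and $\mu$. Constants $C$ may depend on $P$ and $\mu$. Every fixed power of $(Cmk)^k$ is moderate, and so is $D$.

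A *word* is a finite sequence of pairs, which we call letters. Let $M_w$ be the transition matrix of (6) along the word $w$. Write $\mathbf c$ for the pass $1,2,\dots,P$, and put $M=M_{\mathbf c}$.

### B.1 Stability

Let $\mathcal Y$ be the invariant subspace $\{y:y^\varnothing=0\}$, and let $\|\cdot\|_{\mathcal Y}$ be the operator norm on it.

The matrix $A-\rho I$ is nilpotent of order at most $m$ and has norm at most $2m/N$. With $\tau=m^2N$, the binomial expansion gives $\|A^\tau\|\le e^{-m^2}m(4m^3)^m\le1/2$. Hence $\|A^s\|\le2^{1-s/\tau}$ for all $s\ge0$.

Consider a product of $j$ matrices, each the sum of a positive power of $\mathcal A$ and a level-raising matrix of norm at most $\gamma$. Terms with more than $k$ raising factors vanish. The norm of the product on $\mathcal Y$ is therefore at most

$$\sum_{i\le k}\binom ji\gamma^i\,2^{i+1}2^{-(j-i)/\tau}\le2(1+4\gamma j)^k\,2^{-j/\tau}.$$

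For single letters we can take $\gamma=1$. For passes we can take $\gamma=Cm/N$, because $\sum_e\mathcal B_e=0$ implies $\|M-\mathcal A^P\|\le Cm/N$. It follows that

$$\|M_w\|_{\mathcal Y}\le N^{2k}2^{-|w|/(2\tau)},\qquad \|M^j\|_{\mathcal Y}\le N^{O(1)}2^{-j/(2\tau)},\qquad \|I-M\|\le Cm/N. \tag{9}$$

The first two bounds are at most $e^{-2\sqrt N}$ when $|w|\ge K$ and $j\ge K$, respectively. The inverse of $I-M$ on $\mathcal Y$ has moderate norm. Thus $M$ has a fixed point $y_*$ of moderate norm with $y_*^\varnothing=1$.

**Proposition.** *There is a nonempty word $\mathbf w$ of moderate length with the following properties. Run (6) along $\cdots\mathbf c\,\mathbf c\,\mathbf w\,\mathbf w\cdots$, with state $y_*$ after each of the initial passes.*

1. *All states have moderate norm.*
2. *For $\alpha\ne\varnothing$, the average of $y_t^\alpha$ over each copy of $\mathbf w$ is negligible.*
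3. *Among any $s\le N$ consecutive letters, the count of each letter is within $2N^{2/3}$ of $s/P$.*

To prove it, we cancel the vector $\sum_t\chi(e_t)\otimes y_{t-1}$, where $\chi=(\chi_a)_a$. Write $S_wy$ for this sum along $w$, started from $y$. Define

$$\delta_w=M_wy_*-y_*\in\mathcal Y,\qquad F_0=S_{\mathbf c}y_*,\qquad R=S_{\mathbf c}(I-M)^{-1}\ \text{ on }\mathcal Y .$$

Started from $y_*+\delta$ with $\delta\in\mathcal Y$, a run of $j$ passes contributes $jF_0+R(I-M^j)\delta$. The word $w$ followed by $K$ passes, started from $y_*$, therefore contributes $F(w)-RM^K\delta_w$, where

$$F(w)=S_wy_*+R\delta_w+KF_0 .$$

For a word $v$ and a letter $e$, substitution gives the exact identity

$$F(v\,\mathbf c^j e)-F(v)-F(e)+(K-j)F_0=Q_eM^j\delta_v,\qquad Q_e=S_e+RM_e-R. \tag{10}$$

### B.2 Cancellation with real weights

**Lemma.** *There are a moderate multiple $\ell$ of $P$ and a set $\mathcal W$, of moderate cardinality, of words of length $\ell$ with the following properties. Their trajectories from $y_*$ have moderate norm. They satisfy property 3 with $N^{2/3}$ in place of $2N^{2/3}$. The convex hull of $\{F(w):w\in\mathcal W\}$ contains every signed coordinate vector.*

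*Proof.* Draw $w$ uniformly among words of length $\ell\ge2K$. By (7) and induction, $E\,y_ty_t^\top\preceq\|y_*\|^2I$. Hence $E\|F(w)-S_wy_*\|\le U$ for a moderate $U$ that does not depend on $\ell$. Fix a moderate multiple $\ell\ge 2K$ of $P$ with $\sqrt{\ell/8}\ge N(U+1)$.

Run a second trajectory $y_t'$ with the same letters. Start it from an independent state with $y_0'^{\varnothing}=1$ and $E\,y_0'y_0'^\top=I$. By (7), $E\,y_t'y_t'^\top=I$ for all $t$. By (9), $E\|y_t-y_t'\|^2\le1/4$ for $t\ge K$. Therefore $E\,y_ty_t^\top\succeq I/4$ for $t\ge K$.

For a unit vector $\xi=(\xi_a)_a$, put

$$X=\langle\xi,S_wy_*\rangle=\sum_{t\le\ell}\sum_a\chi_a(e_t)\langle\xi_a,y_{t-1}\rangle .$$

This is a sum of martingale differences, so $EX=0$ and $EX^2\ge(\ell-K)/4\ge\ell/8$.

By (6), $X$ is a sum of functions that each depend on at most $k+1$ of the independent uniform letters. For such functions, hypercontractivity states that $\|X\|_4\le(\sqrt3P^{1/4})^{k+1}\|X\|_2$ (O'Donnell, 2014, Chapter 10). Hölder's inequality then gives

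$$EX_+=\tfrac12E|X|\ge\tfrac12(3\sqrt P)^{-k-1}\|X\|_2\ge2\|X\|_2/N .$$

Call $w$ *good* if $\max_t\|y_t\|^2\le2N^2\ell D\|y_*\|^2$ and its letter counts satisfy the bound in the lemma. By the inequalities of Markov and Hoeffding, $w$ fails to be good with probability at most $N^{-2}$. By Cauchy–Schwarz,

$$E\big[\langle\xi,F(w)\rangle_+\mathbf 1_{\rm good}\big]\ge\|X\|_2/N-U\ge1 .$$

So every direction $\xi$ has a good word with $\langle\xi,F(w)\rangle\ge1$. By separation, the convex hull of the values $F(w)$ over good words contains the unit ball. Applying Carathéodory's theorem to each signed coordinate vector yields $\mathcal W$. ∎

It follows that any vector $s$ equals $\sum_{w\in\mathcal W}x_wF(w)$ with $x_w\ge0$, and that the total $\sum_wx_w$ can be any prescribed number at least $\|s\|_1$. Surplus weight is split equally between two opposite coordinate vectors.

### B.3 Cancellation with integer weights

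Form a *reserve* consisting of all single letters, all nonempty prefixes $v$ of words in $\mathcal W$, and all words $v\,\mathbf c^je$ with $v$ such a prefix and $0\le j\le K$. The reserve has moderate cardinality. By (9), its words have trajectories of moderate norm from $y_*$, also when followed by passes. We call $F_0$ and the values of $F$ on the reserve the *reserve vectors*.

*Fractional multiples.* For $x\in[0,1)$, expand $x(1-z)^{-k}=\sum_jf_jz^j$ and set

$$q(z)=(1-z)^k\sum_j\lfloor f_j\rfloor z^j=x-(1-z)^k\sum_j(f_j-\lfloor f_j\rfloor)z^j .$$

The coefficients $q_j$ are integers by the first expression, and $|q_j|\le2^k+1$ by the second. By (9),

$$\Big\|xI-\sum_{j\le K}q_jM^j\Big\|_{\mathcal Y}\le(Cm/N)^k\sum_{j\ge0}\|M^j\|_{\mathcal Y}+(2^k+1)\sum_{j>K}\|M^j\|_{\mathcal Y},$$

which is negligible. Now use (10). For each prefix $v$, the vector $xQ_e\delta_v$ is within a negligible distance of an integer combination of reserve vectors with moderate coefficients.

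Repeated use of (10) with $j=0$ gives, for $w=w_1\cdots w_\ell$,

$$F(w)=\sum_{s=1}^\ell F(w_s)-(\ell-1)KF_0+\sum_{s=2}^\ell Q_{w_s}\delta_{w_1\cdots w_{s-1}} .$$

Let $\#_e(w)$ count the letter $e$ in $w$. We have proved the following statement for some moderate $J_0$, which we take to be a multiple of $P$.

(∗) *Suppose that $x_w'\in[0,1)$ for $w\in\mathcal W$, and that $\sum_wx_w'$ and all the sums $\sum_wx_w'\#_e(w)$ are integers. Then $\sum_wx_w'F(w)$ is within a negligible distance of an integer combination of reserve vectors whose coefficients are smaller than $J_0$ in absolute value.*

*Balancing the reserve.* Let $s$ be $J_0$ times the sum of all reserve vectors. By Appendix B.2, there are $x_w\ge0$, with a moderate integer total, such that

$$s+\sum_{w\in\mathcal W}x_wF(w)=0. \tag{11}$$

The coordinates of $F(w)$ with $\alpha=\varnothing$ form the vector $\sum_e\#_e(w)\chi(e)$, and those of $F_0$ vanish. The only linear relation among the vectors $\chi(e)$ is that their sum is zero. So (11) forces the $P$ weighted letter counts, taken over the reserve and $\mathcal W$ together, to be equal. Their sum is a multiple of $P$, because $J_0$ and $\ell$ are multiples of $P$ and $\sum_wx_w$ is an integer. Each count is therefore an integer.

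Consequently, the fractional parts $x_w'=x_w-\lfloor x_w\rfloor$ satisfy the hypothesis of (∗). Replace their contribution to (11) by the combination in (∗). The $J_0$ copies of each reserve vector absorb any negative coefficients. We obtain a combination of values $F(w)$ and $F_0$ that has negligible norm and nonnegative integer coefficients of moderate total.

*Assembling the word.* List the words of this combination with their multiplicities, and follow each by $K$ passes. After the last one, add one pass for each copy of $F_0$. The result is $\mathbf w$.

Suppose a listed word starts within $e^{-\sqrt N}$ of $y_*$. By (9), its trajectory stays within $N^{2k}e^{-\sqrt N}$ of the trajectory from $y_*$. The passes that follow return it to within $e^{-\sqrt N}$ of $y_*$. By induction, property 1 holds, and $\sum_t\chi(e_t)\otimes y_{t-1}$ is negligible over each copy of $\mathbf w$.

Now sum (6) over one copy. Its initial and final states differ by a negligible amount, so $(I-A)\sum_ty_t^{(\cdot,a)\alpha}$ is negligible. Since $\|(I-A)^{-1}\|$ is moderate, property 2 follows.

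Finally, an interval of length at most $N$ meets at most one listed word. It consists of at most one piece of a good word, at most one extra letter, and at most three cyclic stretches. This gives property 3 and proves the Proposition. ∎

### B.4 Proof of Theorem 1(a)

Let $c_0\ge1$ be an absolute constant with $|\mathbf w|\le N^{c_0}$, and take $N=\lfloor T^{1/(c_0+2)}\rfloor$. Let $B$ be the least integer at least $T/2$ for which $|\mathbf w|$ divides $T-B$. Use the cyclic order during the burn-in, completing a pass at time $B$, and repeat $\mathbf w$ afterwards. Then $\eta T\ge\sqrt T\ge N$. Negligible quantities are at most $e^{-cL(T)}$ for an absolute $c>0$.

Let $s=\lfloor N^{5/6}\rfloor$. By property 3, a product of $s$ consecutive factors $I-\eta H_{e_t}$ equals $I-\eta s\bar H+O(N^{-1/3})$, so its norm is at most $1-\mu\eta s/2$. Each factor has norm at most one. Hence

$$\Big\|\prod_{t'<j\le t}(I-\eta H_{e_j})\Big\|\le2e^{-\mu\eta(t-t')/2}. \tag{12}$$

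Given vectors $r_e$ with $\sum_er_e=0$ and $r=\max_e\|r_e\|$, consider the recursion

$$u_t=(I-\eta H_{e_t})u_{t-1}+\eta r_{e_t}. \tag{13}$$

We build an approximate solution from $y_t$. Expand $r_e=\sum_a\chi_a(e)r^a$ and $H_e=\bar H+\sum_a\chi_a(e)H^a$, so that $\|r^a\|\le r$ and $\|H^a\|\le1/\mu$.

Apply (8) to the symmetric matrix $z=I-\eta\bar H$. An eigenvalue $h\in[\mu,1/\mu]$ of $\bar H$ gives $\beta=(1-h)/(1+h-\eta h)$. Thus $\|\beta\|\le1-\mu$, the norm $\|\beta^m\|$ is negligible, and $\|\eta\phi_i\|\le2\sqrt\eta$. Define vectors recursively by

$$C_{(i,a)}=\eta\phi_ir^a,\qquad C_{(i,a)\alpha}=-\eta\phi_iH^aC_\alpha\quad(0<|\alpha|<k).$$

They satisfy $\|C_\alpha\|\le r(2\sqrt\eta/\mu)^{|\alpha|}$. Put $\tilde u_t=\sum_{\alpha\ne\varnothing}C_\alpha y_t^\alpha$. By (6), (8) and property 1, up to a negligible multiple of $r$,

$$\tilde u_t=(I-\eta\bar H)\tilde u_{t-1}+\eta\sum_a\chi_a(e_t)\Big(r^a-H^a\sum_{0<|\alpha|<k}C_\alpha y_{t-1}^\alpha\Big).$$

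The terms with $|\alpha|=k$, which are missing from the inner sum, also total a negligible multiple of $r$. So $\tilde u_t$ satisfies (13) with a residual of that size. By property 2, its average over $B<t\le T$ is of that size as well.

By (12), every exact solution of (13) therefore satisfies

$$\Big\|\frac1{T-B}\sum_{t>B}u_t\Big\|\le N^{O(1)-k/2}\,(r+\|u_0\|).$$

None of these bounds depends on $d$. Apply this to $u_t=v_t-\bar H^{-1}\bar\zeta$ and $r_e=\zeta_e-H_e\bar H^{-1}\bar\zeta$. Since $E(r+\|u_0\|)^2\le Cd$, part (a) follows. ∎

### B.5 Proof of Theorem 1(b)

Constants may now depend on the model. Put $x_t=\theta_t-\hat\theta$, $r_e=g_e(\hat\theta)$ and

$$\gamma_n=n^{-1/2}+\|\hat\theta-\theta^*\|+\max_{e,j}|\hat\pi_{ej}-\pi_{ej}(\theta^*)|=O_p(n^{-1/2}).$$

With probability tending to one, $\sum_er_e=0$ and $\|r_e\|\le C\gamma_n$. On the same event, Taylor's theorem gives, for $x$ in a fixed small ball,

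$$\|g_e(\hat\theta+x)-r_e+H_ex\|\le C\|x\|(\|x\|+\gamma_n). \tag{14}$$

Over $s=\lfloor N^{5/6}\rfloor$ steps from $x_t$, the iterate moves by at most $C\eta s(\|x_t\|+\gamma_n)$. Freezing the gradients at $x_t$ and using property 3, we get

$$x_{t+s}=x_t+\eta s\,\bar g(\hat\theta+x_t)+O\{N^{-1/3}(\|x_t\|+\gamma_n)\}.$$

If the ball is small enough, (14) gives $\|x_{t+s}\|\le(1-\mu\eta s/2)\|x_t\|+CN^{-1/3}\gamma_n$. Iterates started sufficiently near $\theta^*$ therefore remain in the ball, and

$$\|x_t\|\le C\big(e^{-\mu\eta t/2}+N^{-1/6}\gamma_n\big).$$

We have $\eta T\ge\max\{N,(\log n)^{3/2}\}$, so the second term dominates for $t\ge T/4$. From that time on, (14) shows that $x_t$ satisfies (13) with a residual of at most $C\eta N^{-1/6}\gamma_n^2$. Comparing $x_t$ with $\tilde u_t$ by means of (12) gives, for $t>B$,

$$\|x_t-\tilde u_t\|\le N^{O(1)-k/2}\gamma_n+CN^{-1/6}\gamma_n^2 .$$

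Averaging over $t$, and decreasing $c$ if necessary, proves part (b). ∎

## Appendix C Proof of Theorem 2

In this appendix, constants depend only on $P$.

### C.1 The hard models

Any positive definite $j\times j$ matrices $H_e$ arise from a regular model. Give each item $j+1$ categories, and let $\psi_1,\dots,\psi_j$ be centred orthonormal functions under the uniform distribution on the categories. For $\theta$ near $\theta^*=0$, assign to the response pattern $(Y_1,\dots,Y_p)$ the probability

$$(j+1)^{-p}\Big\{1+\sum_{e=\{i,i'\}}\ \sum_{l=1}^j(H_e^{1/2}\theta)_l\,\psi_l(Y_i)\psi_l(Y_{i'})\Big\}.$$

Only the term for $e$ survives in the margin of pair $e$. At $\theta^*$, the pair scores are uncorrelated and have covariance matrices $H_e$. Hence the $\zeta_e$ are independent.

### C.2 From small symmetric systems to arbitrary ones

Fix a scheme. For square matrices $G_e$ and vectors $f_e$, consider

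$$v_t=(1-\eta)v_{t-1}+\eta(G_{e_t}v_{t-1}+f_{e_t}),\qquad v_0=0, \tag{15}$$

with error $\mathcal E=\sum_t\omega_tv_t-(I-\bar G)^{-1}\bar f$.

Suppose that $\|G_e\|\le\gamma<1$ and $\|f_e\|\le1$. By induction, the part of $v_t$ that is homogeneous of degree $j-1$ in the $G_e$ has norm at most $\gamma^{j-1}$. Using the Neumann series for the inverse, we get $\mathcal E=\sum_{j\ge1}\mathcal E_j$, where

$$\mathcal E_j=\sum_{|w|=j}\Delta(w)\,G_{w_1}\cdots G_{w_{j-1}}f_{w_j},\qquad\|\mathcal E_j\|\le2\gamma^{j-1}. \tag{16}$$

The random scalars $\Delta(w)$ depend only on the scheme.

Fix an integer $d$ and put $\varepsilon=(32P)^{-2d}$. Assume, for a contradiction, that $V\le\varepsilon^2/2$ in every model of Appendix C.1 with dimension at most $d$ and $\frac12I\preceq H_e\preceq\frac32I$.

Recursion (2) is (15) with $G_e=I-H_e$ and $f_e=\zeta_e$. The error is linear in $(\zeta_e)$, whose joint covariance matrix is at least $I/2$. Thus $\|\mathcal E\|_{L^2}\le\varepsilon$ whenever the dimension is at most $d$, the $G_e$ are real symmetric with $\|G_e\|\le1/2$, and $\sum_e\|f_e\|^2\le1$.

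Take a word $w$ of length $j\le d$. In dimension $j$, let $G_e(z)$ have entries $z/4$ in positions $(i,i+1)$ and $(i+1,i)$ for each $i<j$ with $w_i=e$, and zeros elsewhere. Let $f_{w_j}$ be the last coordinate vector, and let the other $f_e$ be zero. Then $\|G_e(z)\|\le|z|/2$.

Write $\varphi(z)$ for the first coordinate of $\mathcal E$. It is holomorphic near the closed unit disc and bounded by $4$ on that disc. Its $L^2$ norm is at most $\varepsilon$ for $z\in[-1,1]$. There is only one walk of length $j-1$ between the ends of a path on $j$ vertices, so the coefficient of $z^{j-1}$ in $\varphi$ is $4^{1-j}\Delta(w)$.

We use the two-constants theorem (Ransford, 1995, Section 4.3). A holomorphic function bounded by $4$ on a half-disc and by $\varepsilon$ on its diameter is bounded by $\varepsilon^{h}4^{1-h}$ at a point where the diameter has harmonic measure $h$. Here $h\ge1-(4/\pi)\arctan|z|$, which exceeds $1/2$ when $|z|=1/4$.

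Apply this in both half-discs to the inner product of $\varphi(z)$ with each unit vector of $L^2$. It gives $\|\varphi(z)\|_{L^2}\le2\sqrt\varepsilon$ for $|z|=1/4$. Cauchy's estimate then yields $\|\Delta(w)\|_{L^2}\le2\cdot16^{j-1}\sqrt\varepsilon$.

Insert this into (16). Every system (15) with $\|G_e\|\le3/4$ and $\|f_e\|\le1$, *of any dimension and symmetric or not*, must satisfy

$$\|\mathcal E\|_{L^2}\le(16P)^d\sqrt\varepsilon+8(3/4)^d\le9(3/4)^d. \tag{17}$$

It remains to exhibit a system that violates (17).

### C.3 The rank obstruction

If $\eta<1/(2T)$, the scalar system $G_e=0$, $f_e=1$ has $v_t\le1/2$ for all $t\le T$. Then $|\mathcal E|\ge1/2$, which violates (17) for large $d$. So assume that $\eta\ge1/(2T)$.

Use (6) with $\rho=1-\eta/2$, so that $3\eta/4\le\sigma^2\le\eta$. Start from $y_0^\alpha=0$ for $\alpha\ne\varnothing$. For a small constant $\kappa>0$ and a nonempty string $\alpha=(i_1,a_1)\cdots(i_j,a_j)$, set

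$$s_\alpha=\prod_{l\le j}\sigma\kappa^{i_l+1},\qquad x_t^\alpha=s_\alpha y_t^\alpha .$$

After this rescaling, the off-diagonal entries of $A$ are bounded by $\eta\kappa^{i-j}$, and the input coefficients by $\eta\kappa^{i+1}|\chi_a(e)|$. Hence

$$x_t=(1-\eta/2)x_{t-1}+\eta(\Gamma_{e_t}x_{t-1}+h_{e_t}),\qquad\|\Gamma_e\|+\|h_e\|\le C\kappa .$$

Expanding the outer product shows that $(x_t,x_tx_t^\top)$ obeys (15), with the Frobenius norm on the second component and

$$G_e=\operatorname{diag}\big(\tfrac12I,\tfrac\eta4I\big)+O(\kappa),\qquad f_e=O(\kappa).$$

Fix $\kappa$ so that $\|G_e\|\le3/4$ and $\|f_e\|\le1$. The target $(I-\bar G)^{-1}\bar f$ is the unique fixed point of the update averaged over $e$. By (7), it equals $(0,\operatorname{diag}(s_\alpha^2))$. For every realisation of the scheme, therefore,

$$\|\mathcal E\|\ge\Big\|\sum_{t=1}^T\omega_tx_tx_t^\top-\operatorname{diag}(s_\alpha^2)\Big\|_F. \tag{18}$$

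The sum has rank at most $T$. If $m^k>T$, it has a null vector, and so

$$\|\mathcal E\|\ge\min_\alpha s_\alpha^2\ge(\sigma\kappa^m)^{2k}. \tag{19}$$

*Part (a).* Take $m=\lceil\log T\rceil$ and $k=\lfloor\log T/\log\log T\rfloor+1$. Then (19) is at least $e^{-C_1L(T)}$. This violates (17) when $d=\lceil C_2L(T)\rceil$ and $C_2$ is large enough. Some model of dimension at most $d$ must therefore have $V>\varepsilon^2/2\ge e^{-CL(T)}$.

*Part (b).* If $\eta\ge1/(8P^2)$, take $m=2$ and $k=\lfloor\log_2T\rfloor+1$. Then (19) is at least $T^{-C_3}$.

If $\eta<1/(8P^2)$, take $m=k=1$. Under a scheme that proceeds in passes, the sum of $\chi_a(e_t)$ over any interval is at most $2P$ in absolute value. Summation by parts gives $|y_t^{(0,a)}|\le2P\sigma$, so $(y_t^{(0,a)})^2\le1/2$. By (18), $\|\mathcal E\|\ge\sigma^2\kappa^2/2\ge T^{-C_3}$.

In both cases (17) fails for $d=\lceil C_4\log T\rceil$ with $C_4$ large enough. Some model of dimension at most $d$ then has $V>\varepsilon^2/2\ge T^{-C}$. ∎
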